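\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\f}{\boldsymbol f}
\newcommand{\x}{\boldsymbol x}
\newcommand{\M}{\boldsymbol M}
\newcommand{\N}{\boldsymbol N}
\newcommand{\et}{e_{\rm tot}}
\newcommand{\ek}{e_{\otimes}}

\begin{document}

\title{Lower bounds for the cost of limiting the factor levels in multi-factor polynomial regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In polynomial regression of degree $d$ with one factor, no information is lost by using only $d+1$ levels. A corollary in a preprint of Dette, Liu and Yue would extend this de la Garza phenomenon to every factor of a multi-factor experiment. We show that the extension fails, and we quantify what can be retained.

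Consider polynomial regression on the cube $[-1,1]^q$ with fixed $q\geq2$. Allow $L>d$ levels per factor, chosen with knowledge of the optimality criterion, and put $\kappa=L/(L-d)$. If $\sqrt d\ll L-d\ll d$, the worst-case efficiency over all information functions is asymptotic to $\pi^2/(4m_q\log^2\kappa)$ for total degree $d$, where $m_q=q\int_0^1u^{q-1}\sin^2(\pi u/2)\,du$. For degree $d$ in each factor it is asymptotic to $(\pi^2/(2\log^2\kappa))^q$. For $L=d+1$ we find the exact orders $(\log d)^{-2}$ and $(\log d)^{-2q}$, and for total degree the constant tends to $\pi^2/4$ when both $d$ and $q$ grow. The main tool is a lower bound, in the increasing convex order, for the Lebesgue function of arbitrary oversampled nodes, valid under a mild second moment condition.
\end{abstract}

\section{Introduction}\label{sec1}

The search for an optimal design becomes much easier when it can be confined in advance to a small class of designs \citep[Chapter 10]{Puk}. The model result is that of \citet{Garza}: for polynomial regression of degree $d$ on an interval, every design is matched or improved in the Loewner ordering by a design with at most $d+1$ points. Extensions to many nonlinear models with one factor were obtained by \citet{Yang}, \citet{DM} and \citet{YS}.

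Less is known for several factors. \citet{Hei} studied admissibility in multiple polynomial regression, and \citet{LS} computed efficiencies of product designs for determinant criteria. \citet{DLY} proposed a general reduction to one factor. Their Theorem 3.1 shows that the conditional designs of an admissible design are admissible. Their Corollary 3.1 asserts the same for the marginal designs, with a stated extension to any number of factors. (All references are to the March 2020 preprint; we have not compared it with the journal version.) For polynomial models on a cube the corollary would mean that $d+1$ levels of each factor suffice for every criterion. The numerical $D$-optimal design of \citet{FKW} for cubic regression on the square already points against this, and Example \ref{ex1} below is an exact counterexample.

This leaves a quantitative question. How much information can a theorem of this kind guarantee, if it allows $L$ levels per factor and lets these levels depend on the criterion? We prove lower bounds for the loss as $L/d\to1$, for every number $q\geq2$ of factors. They have the correct order throughout this regime, and the correct constant when $(L-d)/\sqrt d\to\infty$. For total degree the constant is also correct whenever $q\to\infty$.

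The closest earlier results belong to approximation theory and concern a grid that is fixed beforehand. For Chebyshev grids with about $md$ levels, $m>1$, \citet{PV} obtained the norming constant $1/\cos(\pi/(2m))$ for total degree $d$ in any dimension; compare Beurling's sampling theorem in \citet{OU11}. For $L=d+1$, bounds of this type guarantee an efficiency of order $d^{-2}$ only. \citet{BKSVZ} treat general product sets, with dimension-free constants that are exponential in $d$. In one variable, logarithmic upper bounds for slightly oversampled equidistant nodes go back to \citet{Ber}. For arbitrary nodes without oversampling, \citet{Erd} proved the sharp lower bound $\frac2\pi\log d-O(1)$ for the maximum of the Lebesgue function. \citet{ES} found the order of its integral, and \citet{Tao} recently found the sharp constants for the maximum and the integral on every fixed subinterval. For arbitrary oversampled nodes, \citet{OU18} proved logarithmic lower bounds for sampling constants, without the sharp factor.

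Our problem requires more than a bound for the maximum or the integral. The levels may be placed at the very points where information is wanted, so we must construct a design to which no choice of levels can adapt. The construction uses up part of the degree, which forces oversampling, and the resulting loss depends on the whole distribution of the Lebesgue function. We show that Chebyshev nodes are asymptotically extremal for this distribution.

Section \ref{sec2} introduces the worst-case efficiency and states the lower bounds for the loss, together with complementary upper bounds. Section \ref{sec3} contains the result on Lebesgue functions. Section \ref{sec4} draws the consequences for the two models. The proofs of the theorems are collected in Section \ref{sec5}.

\section{Designs with few levels and a lower bound}\label{sec2}

Consider the linear model
\begin{equation}\label{LM}
y=\f^\top(\x)\boldsymbol\theta+\varepsilon,\qquad \x=(x_1,\ldots,x_q)\in\mathcal X=[-1,1]^q,
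\end{equation}
with uncorrelated, centered errors of constant variance. In the \emph{total degree model} the vector $\f$ consists of all monomials of total degree at most $d$. In the \emph{Kronecker product model} it consists of all monomials of degree at most $d$ in each variable. In both cases every marginal model in the sense of \citet{DLY} is polynomial regression of degree $d$ on $[-1,1]$, whose admissible designs have at most $d+1$ points.

A design $\xi$ is a finitely supported probability measure on $\mathcal X$, with information matrix $\M(\xi)=\int\f\f^\top d\xi$. It is admissible if $\M(\eta)\geq\M(\xi)$ implies $\M(\eta)=\M(\xi)$. The \emph{levels} of the $j$th factor are the support points of the $j$th marginal of $\xi$. Let $\Xi_L$ be the class of designs with at most $L$ levels of each factor. The class $\Xi^C$ of designs with admissible marginals, which appears in Corollary 3.1 of \citet{DLY}, is contained in $\Xi_{d+1}$.

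\begin{example}\label{ex1}
Take the total degree model with $d=q=2$. The polynomial
\[
H(\x)=(1-x_1^2)(x_1-x_2/2)^2+(1-x_2^2)x_2^2
\]
is nonnegative on the square. Its zeros there are the nine points with $x_2\in\{-1,0,1\}$ and $x_1\in\{-1,x_2/2,1\}$. Let $\xi$ be the uniform design on them.

The leading form $x_1^2(x_1-x_2/2)^2+x_2^4$ of $-H$ is positive definite. Hence $C-H-\epsilon\|\f\|^2\geq0$ on $\mathbb R^2$ for small $\epsilon>0$ and large $C$. A nonnegative quartic in two variables is a sum of squares of quadratics \citep{Hil}, so $C-H=\f^\top\N\f$ with $\N$ positive definite. Since $\xi$ maximizes $\operatorname{trace}(\N\M)$, it is admissible.

Any $\eta$ with $\M(\eta)\geq\M(\xi)$ therefore has the same moments up to degree four, and is supported on the zeros of $H$. Integrating products of a quadratic in $x_1$ and a quadratic in $x_2$ recovers the nine weights, so $\eta=\xi$. But $\xi$ uses five levels of $x_1$. Thus no design in $\Xi_3$, and in particular none in $\Xi^C$, dominates $\xi$. The conditional designs of $\xi$ are admissible, as Theorem 3.1 of \citet{DLY} requires. The marginal design is a mixture of them, and mixing does not preserve admissibility.
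\end{example}

We measure the distance of $\Xi_L$ from a complete class by
\begin{equation}\label{eff}
e(d,q,L)=\inf_{\xi}\ \sup\big\{\gamma\geq0:\ \M(\eta)\geq\gamma\M(\xi)\text{ for some }\eta\in\Xi_L\big\},
\end{equation}
and write $\et$ and $\ek$ for the two models. This is the infimum, over all information functions $\phi$, of the best $\phi$-efficiency in $\Xi_L$. Indeed, information functions are isotonic and homogeneous, and conversely $\M\mapsto\sup\{\gamma:\M\geq\gamma\M(\xi)\}$ is an information function with optimal value $1$. Thus $1/e$ is the factor by which the sample size must be increased in the worst case. For $q=1$ and $L>d$ we have $e=1$ by de la Garza's theorem. For $L\leq d$ all designs in $\Xi_L$ are singular, and $e=0$.

From now on $L>d\geq1$. We put
\[
\kappa=\frac{L}{L-d}\in(1,d+1],\qquad \Lambda(t)=\frac2\pi\log t .
\]
Note that $\kappa\to\infty$ means $L/d\to1$ and implies $d\to\infty$. With $\Theta_1,\ldots,\Theta_q$ independent and uniform on $[0,\pi]$, let
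\begin{equation}\label{mq}
m_q=\E\max_{j\leq q}\sin^2\Theta_j=q\int_0^1u^{q-1}\sin^2\frac{\pi u}{2}\,du .
\end{equation}
Then $m_2=\frac12+\frac2{\pi^2}$, $m_3=\frac12+\frac3{\pi^2}$, and $m_q\uparrow1$. The following lower bound is our main result.

\begin{theorem}\label{thm1}
Fix $q\geq2$ and put $\kappa_q=\min\{\kappa,\,d^{1-1/q}\}$. As $\kappa\to\infty$,
\[
\frac1{\et(d,q,L)}\geq(m_q-o(1))\,\Lambda(\kappa_q)^2,\qquad
\frac1{\ek(d,q,L)}\geq(2^{-q}-o(1))\,\Lambda(\kappa_q)^{2q}.
\]
\end{theorem}

Every design is dominated by an admissible one, so the designs $\xi$ that exhibit this loss can be taken admissible. The next result shows to what extent Theorem \ref{thm1} is sharp.

\begin{theorem}\label{thm2}
\begin{description}
\item[(a)] For all $q\geq1$ and $L>d$,
\[
\frac1{\et(d,q,L)}\leq\Big(\Lambda(\kappa)+\frac52\Big)^2,\qquad
\frac1{\ek(d,q,L)}\leq\Big(\Lambda(\kappa)+\frac52\Big)^{2q}.
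\]
\item[(b)] Fix $q\geq1$. If $\kappa\to\infty$ and $(L-d)/\sqrt d\to\infty$, then
\[
\frac1{\et(d,q,L)}\leq(m_q+o(1))\,\Lambda(\kappa)^2,\qquad
\frac1{\ek(d,q,L)}\leq(2^{-q}+o(1))\,\Lambda(\kappa)^{2q}.
\]
\end{description}
\end{theorem}

The levels in (a) are the zeros of the Chebyshev polynomial of degree $L$. Those in (b) are cosines of equidistant angles, with a shift that depends on $\xi$.

\section{Lebesgue functions}\label{sec3}

For a set $S\subset[-1,1]$ of $L$ points and an integer $0\leq n<L$, define
\begin{equation}\label{leb}
\lambda_{S,n}(x)=\max\big\{P(x):\ \deg P\leq n,\ |P|\leq1\text{ on }S\big\}.
\end{equation}
For $n=L-1$ this is the Lebesgue function of Lagrange interpolation. By the theorem of \citet{Elf}, $\lambda_{S,n}(x)^2$ is the smallest normalized variance for estimating the mean response at $x$ from observations in $S$. Let $\Theta$ be uniform on $[0,\pi]$.

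\begin{theorem}\label{thm3}
Fix $\beta>0$. Put $K=L/(L-n)$ and $X=\lambda_{S,n}(\cos\Theta)/\Lambda(K)$. As $K\to\infty$,
\[
\E\,\Phi(X)\geq\E\,\Phi(\sin\Theta)-o(1),
\]
uniformly over all $L,n,S$ with $\E X^2\leq(\log K)^\beta$ and over all convex, nondecreasing, $1$-Lipschitz functions $\Phi$ on $[0,\infty)$.
\end{theorem}

The Chebyshev zeros give asymptotic equality. For them, formula \eqref{vp} below and the summation that follows it yield $\lambda_{S,n}(\cos\theta)\leq\Lambda(K)|\cos L\theta|+O(1)$.

\begin{corollary}\label{cor0}
Fix $2\leq p\leq\infty$. As $K\to\infty$, uniformly over all $L,n,S$,
\[
\|\lambda_{S,n}(\cos\Theta)\|_p\geq\big(\|\sin\Theta\|_p-o(1)\big)\,\frac2\pi\log\frac{L}{L-n}.
\]
\end{corollary}

This is trivial when $\E X^2\geq1$. Otherwise, for $p<\infty$, apply Theorem \ref{thm3} to $x^p/p$ continued linearly beyond $x=1$. The case $p=\infty$ follows by letting $p$ grow. It extends the constant $2/\pi$ in the theorem of \citet{Erd} to oversampled nodes, with a weaker error term. Unlike the results of \citet{Tao}, these bounds are not localized to subintervals.

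\section{Some applications}\label{sec4}

\subsection{A fixed number of factors}

If $(L-d)/\sqrt d\to\infty$ and $L/d\to1$, then eventually $\kappa_q=\kappa$ for all $q\geq2$. Theorems \ref{thm1} and \ref{thm2}(b) then agree.

\begin{corollary}\label{cor1}
Fix $q\geq2$. If $L/d\to1$ and $(L-d)/\sqrt d\to\infty$, then
\[
\et(d,q,L)\sim\frac{\pi^2}{4m_q\log^2\kappa},\qquad
\ek(d,q,L)\sim\Big(\frac{\pi^2}{2\log^2\kappa}\Big)^q .
\]
\end{corollary}

For two factors the constants are $\pi^4/(2\pi^2+8)$ and $\pi^4/4$. The case $q=1$, where $e=1$, is thus exceptional.

\subsection{The smallest number of levels}

For $L=d+1$ we have $\log\kappa\sim\log d$ and $\kappa_q=d^{1-1/q}$.

\begin{corollary}\label{cor2}
Fix $q\geq2$. As $d\to\infty$,
\begin{align*}
1-o(1)&\leq \Lambda(d)^{2}\,\et(d,q,d+1)\leq\frac{1}{m_q}\Big(\frac q{q-1}\Big)^2+o(1),\\
1-o(1)&\leq \Lambda(d)^{2q}\,\ek(d,q,d+1)\leq2^q\Big(\frac q{q-1}\Big)^{2q}+o(1).
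\end{align*}
\end{corollary}

In particular, the worst-case efficiency of the class $\Xi^C$ tends to zero already for two factors. In the Kronecker product model the nonsingular members of $\Xi_{d+1}$ are the saturated designs supported on a grid. Their worst-case efficiency has exact order $(\log d)^{-2q}$.

\subsection{Many factors}

The efficiency $\et$ is nonincreasing in $q$. To see this, extend $\xi$ by the coordinate $x_{q+1}=0$ and project a competing design onto the first $q$ coordinates. We may therefore apply Theorem \ref{thm1} with any fixed $q_0\leq q$, and then let $q_0$ grow. Together with Theorem \ref{thm2}(a) this gives the following.

\begin{corollary}\label{cor3}
If $q\to\infty$ and $\kappa\to\infty$, at arbitrary relative rates, then
\[
\et(d,q,L)\log^2\kappa\to\frac{\pi^2}4 .
\]
In particular, $\et(d,q,d+1)\sim\pi^2/(4\log^2d)$ as $\min\{d,q\}\to\infty$.
\end{corollary}

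For fixed $q$ and $L-d=O(\sqrt d)$ we have determined the order but not the constant. The lower bounds concern the least favourable information function. They do not assert a comparable loss for a particular criterion such as $D$-optimality.

\section{Appendix: proofs}\label{sec5}

\subsection{Preliminaries}

We use four standard facts.
\begin{description}
\item[(P1)] $\M(\eta)\geq\gamma\M(\xi)$ holds if and only if $\int P^2d\eta\geq\gamma\int P^2d\xi$ for every polynomial $P$ of the model.
\item[(P2)] Let $V$ be a finite-dimensional space of real functions, and let $G$ be a finite set on which no nonzero element of $V$ vanishes identically. Put $\lambda(x)=\max\{P(x):P\in V,\ |P|\leq1\text{ on }G\}$. By linear programming duality there are real numbers $a_g(x)$ with $\sum_{g\in G}|a_g(x)|=\lambda(x)$ and $P(x)=\sum_{g\in G}a_g(x)P(g)$ for all $P\in V$.
\item[(P3)] There are real numbers $\alpha_l,t_l$ with $\sum_l|\alpha_l|=n$ such that $T'(\theta)=\sum_l\alpha_lT(\theta+t_l)$ for all trigonometric polynomials $T$ of degree at most $n$. This is M.~Riesz's formula \citep[Chapter X]{Zyg}.
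\item[(P4)] If $h$ is entire of exponential type at most $\tau$ and $|h(0)|=\sup_{\mathbb R}|h|$, then $|h(t)|\geq|h(0)|\cos\tau t$ for real $|t|<\pi/(2\tau)$ \citep[see][Lemma 1]{OU11}.
\end{description}
The cosine of a vector is taken componentwise.

\subsection{Proof of Theorem \ref{thm3}}

We start with a pointwise inequality on the unit circle. The idea of bounding sums of reciprocal derivatives of the node polynomial by its values off the real axis appears in \citet{Tao}. Here it is combined with a reflection of zeros, which takes care of the oversampling.

\begin{lemma}\label{lem1}
Let $\zeta_1,\ldots,\zeta_N$ be distinct points of the unit circle, let $\nu=N-2n-1\geq0$, and put $p(z)=\prod_j(1-\bar\zeta_jz)$. For $|\zeta|=1$, let $\lambda^\circ_n(\zeta)$ be the largest value at $\zeta$ of a real trigonometric polynomial of degree at most $n$ that is bounded by $1$ in modulus at all $\zeta_j$. Then
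\begin{equation}\label{point}
\lambda^\circ_n(\zeta)\geq\frac1\pi\int_0^\infty\Big|\frac{p(\zeta)}{p(e^{-y}\zeta)}\Big|\;\frac{e^{-\nu y/2}\big(1-e^{-(2n+1)y}\big)}{2\sinh(y/2)}\,dy .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $p(\zeta)\neq0$. By (P2) there are $a_j$ with $\sum|a_j|=\lambda_n^\circ(\zeta)$ and $\sum a_j\zeta_j^l=\zeta^l$ for $|l|\leq n$. The rational function
\[
\frac{\zeta^{-n}}{z-\zeta}-\sum_j\frac{a_j\zeta_j^{-n}}{z-\zeta_j}
\]
is $O(z^{-2n-2})$ at infinity. It therefore equals $g(z)/((z-\zeta)p(z))$ for a polynomial $g$ of degree at most $\nu$. Comparing residues gives
\begin{equation}\label{res}
|g(\zeta)|=|p(\zeta)|,\qquad |a_j|=\frac{|g(\zeta_j)|}{|p'(\zeta_j)|\,|\zeta-\zeta_j|}.
\end{equation}
Replace each factor $z-a$ of $g$ with $|a|<1$ by $1-\bar az$. This preserves \eqref{res} and the bound on the degree, so we may assume that $g$ has no zeros in the open disc.

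Let $\rho=e^{-y}$. For $|a|\geq1$ we have
\begin{align*}
|\rho\zeta-a|^2-\rho|\zeta-a|^2&=(1-\rho)(|a|^2-\rho)\geq0,\\
|\rho\zeta-a|^2-|\zeta-\rho a|^2&=(1-\rho^2)(|a|^2-1)\geq0 .
\end{align*}
Consequently
\[
|g(\rho\zeta)|\geq\rho^{\nu/2}|g(\zeta)|,\qquad |g(\zeta/\rho)|\leq\rho^{-\nu}|g(\rho\zeta)|,\qquad |p(\zeta/\rho)|=\rho^{-N}|p(\rho\zeta)| .
\]
Write $g/p=\sum_jc_j/(z-\zeta_j)$, where $c_j=g(\zeta_j)/p'(\zeta_j)$. Subtracting the values at $\rho\zeta$ and $\zeta/\rho$, we obtain
\[
\sum_j|c_j|\frac{1-\rho^2}{|\rho\zeta-\zeta_j|^2}\geq\Big|\frac gp(\rho\zeta)-\frac gp(\zeta/\rho)\Big|
\geq\rho^{\nu/2}(1-\rho^{2n+1})\Big|\frac{p(\zeta)}{p(\rho\zeta)}\Big| .
\]
With $v=2\sinh(y/2)$, the left-hand side equals $2\sinh y\,\sum_j|c_j|/(v^2+|\zeta-\zeta_j|^2)$. Divide by $2\sinh y$ and integrate against $\frac2\pi dv=\frac2\pi\cosh(y/2)\,dy$. The left-hand side becomes $\sum_j|c_j|/|\zeta-\zeta_j|=\lambda^\circ_n(\zeta)$, and \eqref{point} follows.
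\end{proof}

\paragraph{Step 1: reductions.}
Every $\Phi$ in the theorem has the form $\Phi(0)+\int(x-a)_+\,\varrho(da)$ with a measure $\varrho$ on $[0,\infty)$ of mass at most $1$. It suffices to prove, along an arbitrary sequence with $K\to\infty$ and $\E X^2\leq(\log K)^\beta$, that
\begin{equation}\label{stop}
\liminf\E(X-a)_+\geq\E(\sin\Theta-a)_+
\end{equation}
for each fixed $a\in[0,1]$. Uniformity in $a$ follows because both expectations are $1$-Lipschitz in $a$ and the second vanishes for $a\geq1$. We may assume $\E X\leq2$, since otherwise $\E(X-a)_+\geq1$. Below, $\E$ also denotes the mean over $\zeta=e^{i\theta}$ on the unit circle, and $X$ is regarded as an even function of $\theta$.

\paragraph{Step 2: passage to the circle.}
Take the points $e^{\pm i\arccos x}$, $x\in S$, and add points if necessary to obtain $N=2L$ distinct nodes $\zeta_j$. Fix $\tau\in(0,1)$; constants may depend on it. Put
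\[
w(z)=\frac{1-z^2}{1-\tau z^2}.
\]
The function $\tau|w(e^{it})|$ is at most $2\tau/(1+\tau)<1$, and it is $|\sin t|$ times a continuous even function. By Weierstrass' theorem there is a real odd trigonometric polynomial $\sigma$, of some degree $k=k(\tau)$, with $\tau|w(e^{it})|\leq|\sigma(t)|\leq1$.

If $T$ has degree at most $n-k$ and is bounded by $1$ at the nodes, then
\[
t\mapsto\tfrac12T(t)\big(\sigma(\theta)+\sigma(t)\big)+\tfrac12T(-t)\big(\sigma(\theta)-\sigma(t)\big)
\]
is even. It is thus a polynomial of degree at most $n$ in $\cos t$. It is bounded by $1$ when $\cos t\in S$, and it equals $\sigma(\theta)T(\theta)$ at $t=\theta$. Hence
\[
\lambda_{S,n}(\cos\theta)\geq\tau|w(\zeta)|\,\lambda^\circ_{n-k}(\zeta).
\]

Let $y_0=(\log K)/L$ and $y_1=1/((L-n)\log K)$, so that $\log(y_1/y_0)\sim\log K$. Let $\mu$ be the probability measure proportional to $dy/y$ on $[y_0,y_1]$. In Lemma \ref{lem1} for degree $n-k$ we have $\nu=O(L-n)$ and $n-k\sim L$. The last fraction in \eqref{point} is therefore $(1-o(1))/y$, uniformly on $[y_0,y_1]$. With $U_y(z)=|p(z)/p(e^{-y}z)|$ we obtain, uniformly on the circle,
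\begin{equation}\label{am}
X\geq\Big(\frac\tau2-o(1)\Big)|w|\int U_y\,\mu(dy).
\end{equation}
Using principal logarithms, define
\[
F(z)=w(z)\,p(z)\exp\Big(-\int\sum_j\log(1-e^{-y}\bar\zeta_jz)\,\mu(dy)\Big).
\]
This function is analytic near the closed disc, and $F(0)=1$. Jensen's inequality and \eqref{am} give
\begin{equation}\label{gm}
X\geq\Big(\frac\tau2-o(1)\Big)|F|,\qquad \E|F|=O(1),\qquad \E|F|^2=O\big((\log K)^\beta\big).
\end{equation}

\paragraph{Step 3: the phase of $F$.}
The following device is modelled on the classical Bernstein--Szeg\H o treatment of extremal polynomials for weights that are reciprocals of polynomials. For $e^{-y_0}<|z|\leq1$ put
\[
B(z)=\frac{z^N}{\prod_j(-\zeta_j)}\cdot\frac{\tau-z^2}{1-\tau z^2}\cdot
\exp\int\sum_j\Big[\log\Big(1-\frac{e^{-y}\zeta_j}z\Big)-\log(1-e^{-y}\bar\zeta_jz)\Big]\mu(dy).
\]
Then $B$ is analytic, and on the unit circle $|B|=1$ and $F=B\bar F$. Moreover $|B|\leq1$ on the annulus, because $|\tau-z^2|\leq|1-\tau z^2|$ and $|z-e^{-y}\zeta_j|\leq|1-e^{-y}\bar\zeta_jz|$.

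Since $\E X\leq2$ and $\mu([y_0,2y_0))\geq\log2/\log K$, inequality \eqref{am} provides $t\in[y_0/2,y_0)$ with $\E|w|U_{2t}=O(\log K)$. The function $|w|^{-1/2}$ is integrable, so H\"older's inequality gives $\E U_{2t}^{1/3}=O(\log K)$. From the definition of $B$,
\[
\log|B(e^{-t}\zeta)|\leq-Nt+\int\log U_{2t}(e^{t-y}\zeta)\,\mu(dy).
\]
We have $Nt\geq\log K$. Jensen's inequality and the subharmonicity of $U_{2t}^{1/3}$ in the disc now yield
\begin{equation}\label{small}
\E|B(e^{-t}\zeta)|^2\leq\E|B(e^{-t}\zeta)|^{1/3}\leq e^{-Nt/3}\,\E U_{2t}^{1/3}=O(K^{-1/3}\log K).
\end{equation}

For $l\geq1$, the means of $B^l$ and $FB^l$ over the unit circle equal their means over the circle of radius $e^{-t}$. The mean of $|F|^2$ over that circle is at most $\E|F|^2$. By \eqref{gm}, \eqref{small} and the Cauchy--Schwarz inequality,
\[
\E B^l\to0,\qquad \E FB^l\to0\qquad(l\geq1).
\]
In addition $\E F=1$, and $\E FB^{-l}=\overline{\E FB^{l-1}}$ for $l\geq1$. These relations say that
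\begin{equation}\label{weak}
\E\chi(B)\to\E\chi(\zeta),\qquad \E F\chi(B)\to\E(1+\zeta)\chi(\zeta)
\end{equation}
whenever $\chi(\zeta)=\zeta^l$, $l\in\mathbb Z$. Since $\E|F|=O(1)$, \eqref{weak} extends to all continuous $\chi$.

\paragraph{Step 4: conclusion.}
For continuous $\chi$ with $|\chi|\leq1$ we have $(X-a)_+\geq|\chi(B)|(X-a)$. By \eqref{gm} and \eqref{weak},
\[
\liminf\E(X-a)_+\geq\frac\tau2\big|\E(1+\zeta)\chi(\zeta)\big|-a\,\E|\chi(\zeta)| .
\]
Let $\chi$ approach in $L^1$ the function that equals $|1+\zeta|/(1+\zeta)$ where $\tau|1+\zeta|/2>a$ and vanishes elsewhere. The right-hand side tends to $\E(\tau|1+\zeta|/2-a)_+$. Since $|1+\zeta|/2$ has the distribution of $\sin\Theta$, letting $\tau\uparrow1$ proves \eqref{stop}. \qed

\subsection{Proof of Theorem \ref{thm1}}

We construct a design whose points are far enough apart to be separated by polynomials of low degree. At the same time their coordinates will look independent and uniform to every choice of levels. Constants may depend on $q$. Put $\omega=\exp\sqrt{\log L}$ and
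\[
R=\lceil(L\omega)^{1/q}\rceil,\quad Q=R^q,\quad m=\lceil qQ\omega^2\rceil,\quad \delta=(m\omega)^{-1/q},\quad s=\lceil\omega/\delta\rceil .
\]
Then $s=L^{1/q+o(1)}$ and $s\geq\omega R$. Since $q\geq2$, we have $Q\delta\to\infty$, and $n=d-qs$ is eventually positive. Let $K=L/(L-n)$ and abbreviate $\Lambda=\Lambda(K)$. From $K\geq\frac12\min\{\kappa,L/(qs)\}$ we get
\begin{equation}\label{LK}
\Lambda\geq(1-o(1))\Lambda(\kappa_q)\to\infty .
\end{equation}
As $K\leq L$, every fixed power of $\Lambda$ is $o(\omega)$. Divide $[0,\pi]$ into $Q$ equal cells, and let $A$ be the set of their midpoints.

\paragraph{Step 1: localizing polynomials.}
The trigonometric polynomial
\[
b(t)=\Big(\frac{\sin(st/2)}{s\sin(t/2)}\Big)^2
\]
has degree $s-1$. It satisfies $b(0)=1$ and $0\leq b(t)\leq\min\{1,\pi^2/(st)^2\}$ for $|t|\leq\pi$. For $\varphi\in A^q$ define
\[
u_\varphi(\cos\theta)=\prod_{j=1}^q\big(b(\theta_j-\varphi_j)+b(\theta_j+\varphi_j)\big).
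\]
This is a polynomial of degree less than $s$ in each variable. It is nonnegative on $\mathcal X$, and $u_\varphi(\cos\varphi)\geq1$.

For $Z\subset A^q$, let $\widetilde Z\subset\mathbb R^q$ be obtained from $Z$ by all sign changes of coordinates and all translations by $2\pi\mathbb Z^q$. Suppose that every half-open, axis-parallel cube of side $h$ contains at most $v$ points of $\widetilde Z$. Tile $\mathbb R^q$ by such cubes, one of them centered at $\theta$. Summing over $\widetilde Z\cap(\theta+[-\pi,\pi)^q)$ gives
\begin{equation}\label{sel}
\sum_{\varphi\in Z}u_\varphi(\cos\theta)\leq v\Big(1+2\sum_{l\geq1}\frac{\pi^2}{s^2h^2(l-\frac12)^2}\Big)^q=v\Big(1+\frac{\pi^4}{s^2h^2}\Big)^q .
\end{equation}

\paragraph{Step 2: the design.}
Draw $m$ independent uniform points from $A^q$. There are at most $2^{qQ}$ product sets $A_1\times\cdots\times A_q\subset A^q$. By Hoeffding's inequality, with probability at least $1-2^{qQ+1}e^{-2qQ}\to1$ the relative frequency of each of them is within $1/\omega$ of its uniform probability.

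Call a draw bad if it has $\ell_\infty$-distance less than $\delta$ from another draw, or a coordinate outside $[\delta,\pi-\delta]$. Eventually $2\delta/\pi+1/Q\leq\delta$, so a given draw is bad with probability at most $m\delta^q+q\delta\leq2/\omega$. With probability at least $1/2$ there are at most $4m/\omega$ bad draws. Deleting them, we find a set $Z_1\subset A^q$ with $|Z_1|\leq m$ and
\begin{equation}\label{disc}
\Big|\frac{|Z_1\cap E|}{m}-\frac{|E|}{Q^q}\Big|\leq\frac5\omega
\end{equation}
whenever $E\subset A^q$ is a product set or the complement of one. Inequality \eqref{sel} applies to $Z_1$ with $h=\delta$ and $v=1$.

We also need a set with exactly uniform marginals. For digits $a_1,\ldots,a_q\in\{0,\ldots,R-1\}$, indexed cyclically, take the point with coordinates
\[
\varphi_j=\pi\Big(\sum_{l=1}^qa_{j+l-1}R^{-l}+\frac1{2Q}\Big).
\]
These $Q$ points form a set $Z_2$ on which each coordinate runs through $A$ exactly once. Each of the $R^q$ boxes of side $\pi/R$ that partition $[0,\pi]^q$ contains exactly one of them. So \eqref{sel} applies to $Z_2$ with $h=\pi/R$ and $v=2^q$.

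Let $\xi_i$ be the uniform design on $\cos Z_i$, and put $\xi=(1-\Lambda^{-1})\xi_1+\Lambda^{-1}\xi_2$.

\paragraph{Step 3: testing a competitor.}
Let $\eta\in\Xi_L$ satisfy $\M(\eta)\geq\gamma\M(\xi)$. We may assume $\gamma\geq\Lambda^{-2q}$, since otherwise the required bounds for $1/\gamma$ follow from \eqref{LK}. Enlarge the set of levels of the $j$th factor to a set $S_j$ of exactly $L$ points, and write $\lambda_j(\theta)=\lambda_{S_j,n}(\cos\theta)\geq1$. Define
\[
D(\varphi)=\max_j\lambda_j(\varphi_j)\qquad\text{or}\qquad D(\varphi)=\prod_j\lambda_j(\varphi_j)
\]
in the total degree model and the Kronecker product model, respectively.

For $\varphi\in A^q$, let $P_{\varphi j}(x_j)$ attain the maximum in \eqref{leb} for $S_j$ at the point $\cos\varphi_j$. In the first model put $P_\varphi=u_\varphi P_{\varphi j}$, where $j$ maximizes $\lambda_j(\varphi_j)$. In the second put $P_\varphi=u_\varphi\prod_jP_{\varphi j}$. In either case $P_\varphi$ belongs to the model, $P_\varphi(\cos\varphi)\geq D(\varphi)$, and $|P_\varphi|\leq u_\varphi$ on the support of $\eta$. Summing (P1) over $\varphi\in Z_i$ gives
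\[
\gamma\sum_{\varphi\in Z_i}\xi(\{\cos\varphi\})D(\varphi)^2\leq\int\sum_{\varphi\in Z_i}u_\varphi^2\,d\eta\leq\max_{\mathcal X}\Big(\sum_{\varphi\in Z_i}u_\varphi\Big)^2 .
\]
By \eqref{sel}, the cases $i=1$ and $i=2$ yield
\begin{equation}\label{test}
\frac1m\sum_{\varphi\in Z_1}D(\varphi)^2\leq\frac{1+o(1)}\gamma,\qquad
\frac1Q\sum_{\theta\in A}\lambda_j(\theta)^2=O(\Lambda^{2q+1}).
\end{equation}

\paragraph{Step 4: comparison of sums and integrals.}
Let $X_j=\lambda_j(\Theta_j)/\Lambda$, and let $\widetilde X_j$ be the same quantity with $\Theta_j$ rounded to the midpoint of its cell. By \eqref{leb}, $\lambda_j(\theta)$ is a norm of the vector $(1,\cos\theta,\ldots,\cos^n\theta)$. By (P3) and Minkowski's inequality, the same norm of the derivative of this vector has $L^2$-norm at most $n\|\lambda_j\|_2$. The Cauchy--Schwarz inequality on each cell therefore gives
\[
\|X_j-\widetilde X_j\|_2\leq\frac{\pi n}Q\|X_j\|_2\leq\frac\pi\omega\|X_j\|_2 .
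\]
By the second part of \eqref{test}, $\E\widetilde X_j^2=O(\Lambda^{2q})$. Hence $\E X_j^2=O(\Lambda^{2q})$ and $\|X_j-\widetilde X_j\|_2=o(1)$. The variables $Y_j=\min\{\widetilde X_j,\Lambda^{2q+1}\}$ thus satisfy $\E|X_j-Y_j|=o(1)$. Theorem \ref{thm3} applies to $X_j$ with $\beta=2q+1$, and its conclusion carries over to $Y_j$.

Let $\Psi(x)=x^2$ for $0\leq x\leq1$ and $\Psi(x)=2x-1$ for $x\geq1$, so that $\Psi(Y_j)\leq\widetilde X_j^2$. For every $c$, the function $\max\{\Psi,c\}$ is convex, nondecreasing and $2$-Lipschitz. Since the $Y_j$ are independent, we may replace them one at a time by $\sin\Theta_j$, which gives
\begin{equation}\label{means}
\E\max_j\Psi(Y_j)\geq m_q-o(1),\qquad \E\prod_j\Psi(Y_j)\geq2^{-q}-o(1).
\end{equation}
Regard $\Psi(Y_j)$ as a function $h_j:A\to[0,W]$, where $W=2\Lambda^{2q+1}$. Then
\[
\max_jh_j=\int_0^W\Big(1-\prod_j\mathbf 1\{h_j\leq v\}\Big)dv,\qquad
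\prod_jh_j=\int_{[0,W]^q}\prod_j\mathbf 1\{h_j>v_j\}\,dv .
\]
By \eqref{disc}, replacing either expectation in \eqref{means} by $m^{-1}\sum_{\varphi\in Z_1}$ changes it by at most $5W^q/\omega=o(1)$. The first part of \eqref{test} now gives $1/\gamma\geq(m_q-o(1))\Lambda^2$ in the total degree model and $1/\gamma\geq(2^{-q}-o(1))\Lambda^{2q}$ in the Kronecker product model. All error terms are uniform in $\eta$, and \eqref{LK} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm2}}

Let $G\subset\mathcal X$ be a grid with at most $L$ levels per factor to which (P2) applies, and let $\lambda_G$ be the corresponding function for the model. By the Cauchy--Schwarz inequality,
\[
\f(\x)\f^\top(\x)\leq\lambda_G(\x)\sum_{g\in G}|a_g(\x)|\,\f(g)\f^\top(g).
\]
Given $\xi$, let $\eta\in\Xi_L$ give each $g\in G$ a weight proportional to $\int\lambda_G|a_g|\,d\xi$. Then
\begin{equation}\label{dom}
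\M(\xi)\leq\Big(\int\lambda_G^2\,d\xi\Big)\M(\eta).
\end{equation}
It remains to bound $\lambda_G$. The bounds below also show that (P2) applies to the grids we use.

\begin{lemma}\label{lem2}
Let $T$ be a real trigonometric polynomial on $\mathbb R^q$ whose frequencies have $\ell_1$-norm at most $d$, and let $|T|$ attain its maximum $\|T\|$ at $\theta^*$. Let $\Gamma$ be a translate of $(\pi/L)\mathbb Z^q$, and let $\delta\geq\pi/L$. If $|T|\leq1$ at all points of $\Gamma$ within $\ell_\infty$-distance $\delta$ of $\theta^*$, then
\[
\|T\|\leq\Lambda(\kappa)+\frac52+\frac{3\pi}{(L-d)\delta}\,\|T\| .
\]
\end{lemma}

\begin{proof}
Put $r=L-d$. The de la Vall\'ee Poussin kernel
\[
\frac{\sin(Lu)\sin(ru)}{2r\sin^2(u/2)}
\]
has degree $L+r-1$, and its Fourier coefficients equal $1$ up to frequency $d$. The rectangle rule with $2L$ nodes is exact up to degree $2L-1$. Hence every univariate trigonometric polynomial $h$ of degree at most $d$ satisfies
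\begin{equation}\label{vp}
h(t)=\sum_{l\bmod 2L}h(l\pi/L)\,\frac{\sin(Lu_l)\sin(ru_l)}{4Lr\sin^2(u_l/2)},\qquad u_l=t-l\pi/L,
\end{equation}
where we choose the representatives with $u_l\in(-\pi,\pi]$.

Take $t=\pi/(3L)$. Then $|\sin Lu_l|=\sqrt3/2$ and $|u_l|=\pi v/L$, where $v$ runs through $k+\frac13$ and $k+\frac23$ for $0\leq k<L$. Since $1/(4\sin^2(u/2))\leq u^{-2}+0.15$ for $0<|u|\leq\pi$,
\[
c_l:=\frac{|\sin ru_l|}{4Lr\sin^2(u_l/2)}\leq\frac1\pi\min\Big\{\frac1v,\frac\kappa{\pi v^2}\Big\}+\frac{0.15}{L}.
\]
For $a\in\{\frac13,\frac23\}$, comparison with an integral bounds the sum of the minimum over $v=k+a$ by $1/a+1+\log\kappa$. Thus
\[
\sum_lc_l\leq\frac{6.5+2\log\kappa}\pi+0.3\leq\Lambda(\kappa)+\frac52 .
\]
From $c_l\leq\pi^2/(4Lru_l^2)$ we also get
\[
\sum_{|u_l|>\delta/2}c_l\leq\frac{2\pi^2}{Lr\delta^2}+\frac\pi{r\delta}\leq\frac{3\pi}{r\delta}.
\]

The points $g+t\sigma$ with $g\in\Gamma$ and $\sigma\in\{-1,0,1\}^q$ form a grid of spacing $\pi/(3L)$. Choose one within $\ell_\infty$-distance $\pi/(6L)$ of $\theta^*$. Applying (P4) on the line joining the two points gives
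\[
|T(g+t\sigma)|\geq\|T\|\cos\frac{\pi d}{6L}\geq\frac{\sqrt3}2\|T\| .
\]
Now apply \eqref{vp} to $h(u)=T(g+u\sigma)$. Its nodes $g+l\pi\sigma/L$ belong to $\Gamma$, and they lie within distance $\delta$ of $\theta^*$ when $|u_l|\leq\delta/2$. The two factors $\sqrt3/2$ cancel, and the lemma follows.
\end{proof}

\paragraph{Part (a).}
Let $\Gamma=((\mathbb Z+\frac12)\pi/L)^q$, so that $G=\cos\Gamma$ is the grid of Chebyshev zeros. Apply Lemma \ref{lem2} to $T(\theta)=P(\cos\theta)$ and let $\delta\to\infty$. This gives $\lambda_G\leq\Lambda(\kappa)+\frac52$ in the total degree model. In the Kronecker product model, applying the case $q=1$ to one variable at a time gives $\lambda_G\leq(\Lambda(\kappa)+\frac52)^q$. Now use \eqref{dom}.

\paragraph{Part (b).}
Put $r=L-d$, $L'=d+\lfloor r/2\rfloor$ and $\delta=r/(2L)$. For $\varphi\in[0,\pi/L')^q$, let $G(\varphi)$ be the grid whose $j$th factor has the levels
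\[
\big\{\cos\theta:\ \theta\in\varphi_j+(\pi/L')\mathbb Z,\ -\delta\leq\theta\leq\pi+\delta\big\}.
\]
Their number is at most $L'+r/\pi+1$, which is at most $L$ for $r\geq6$.

Let $P$ have total degree at most $d$ with $|P|\leq1$ on $G(\varphi)$, and put $T(\theta)=P(\cos\theta)$. By hypothesis $(L'-d)\delta\to\infty$. Lemma \ref{lem2}, with $L'$ in place of $L$ and $\theta^*\in[0,\pi]^q$, therefore gives
\begin{equation}\label{sup}
\|T\|\leq(1+o(1))\Lambda(\kappa).
\end{equation}
We claim that, uniformly in $P$, $\varphi$ and $\theta\in[0,\pi]^q$,
\begin{equation}\label{prof}
|T(\theta)|\leq\Lambda(\kappa)\Big(\max_j|\sin L'(\theta_j-\varphi_j)|+o(1)\Big).
\end{equation}

Suppose that \eqref{prof} fails by a fixed multiple of $\Lambda(\kappa)$ along some sequence. Let $g$ be a point of $\varphi+(\pi/L')\mathbb Z^q$ nearest to $\theta$, and consider the functions $v\mapsto T(g+\pi v/L')/\Lambda(\kappa)$. By \eqref{sup} and (P3) they are uniformly bounded and equicontinuous. A subsequence converges locally uniformly, and as tempered distributions, to a function $H$ with $|H|\leq1$. Its Fourier transform $\widehat H$ is supported in the closed $\ell_1$-ball of radius $\pi$. Since $L'\delta\to\infty$ and $\Lambda(\kappa)\to\infty$, the function $H$ vanishes on $\mathbb Z^q$.

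Let $\psi$ be smooth with compact support in $(-\pi,\pi)^q$. Its $2\pi$-periodization agrees with $\psi$ near the support of $\widehat H$, and has a Fourier series that converges with all derivatives. Pairing term by term expresses $\langle\widehat H,\psi\rangle$ as a series in the values of $H$ on $\mathbb Z^q$, so it is zero. Hence $\widehat H$ is supported on the $2q$ vertices of the $\ell_1$-ball. As $H$ is bounded,
\[
H(v)=\sum_j(\alpha_j\cos\pi v_j+\beta_j\sin\pi v_j).
\]
Vanishing on $\{0,1\}^q$ forces all $\alpha_j$ to be zero, and $|H|\leq1$ gives $\sum_j|\beta_j|\leq1$. Thus $|H(v)|\leq\max_j|\sin\pi v_j|$. The points $v=L'(\theta-g)/\pi$ stay in $[-\frac12,\frac12]^q$, so this contradicts the assumed failure of \eqref{prof}.

By \eqref{prof} and \eqref{mq}, the mean of $\lambda_{G(\varphi)}(\x)^2$ over uniformly distributed $\varphi$ is at most $(m_q+o(1))\Lambda(\kappa)^2$ in the total degree model, uniformly in $\x$. In the Kronecker product model, applying the case $q=1$ of \eqref{prof} to each variable bounds this mean by $(2^{-q}+o(1))\Lambda(\kappa)^{2q}$. For every $\xi$ there is therefore a shift $\varphi$ for which $\int\lambda_{G(\varphi)}^2\,d\xi$ obeys the same bound. Inequality \eqref{dom} completes the proof. \qed

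\end{document}
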